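# Quadratic Licenses for AI Regulation: A Short Proof of the Credal Characterisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator of black-box AI services would like every compliant provider to enter the market and every non-compliant one to stay out. Singh, Rodemann, Verma, Chau and Muandet (2026) showed that a menu of licenses can achieve this exactly when the non-compliant evidence distributions form a *credal set*, that is, a closed convex set. Their proof obtains the licenses from the Hahn–Banach separation theorem. We prove the same result, in the same generality, from the definitions. The license is a quadratic score whose centre is read off a longest list of non-compliant distributions satisfying one inequality. Obedience and feasibility then take one line each. The proof uses no separation theorem, duality, compactness or limit.

## 1 Introduction

An AI provider usually knows more about its model than the regulator, who sees only random evidence of how the model behaves. The regulator can respond by making providers bet on their own compliance. Each provider pays an entry fee and picks a license whose value depends on the evidence. Singh et al. (2026) speak of a *perfect market outcome* (PMO) when this bet is profitable for the compliant providers and for no others. Their main theorem says that **PMO is achievable exactly when the non-compliant evidence distributions form a closed convex set**.

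Necessity follows at once from the definitions. The work lies in sufficiency, where each compliant provider needs a license that is profitable for it and unprofitable for every non-compliant provider. Singh et al. obtain one from Hahn–Banach separation. One could instead pass to finitely many moments and construct a separating hyperplane in Euclidean space. Both routes treat the problem as general convex geometry. We ask: *does the proof become easier if we use the fact that the points being separated are probability distributions?*

**Our Contributions.** We give a short, self-contained proof of both parts of the characterisation (Theorem 3.5, proved in Appendix A). It rests on two observations. First, a license may be *quadratic* in the statistics that detect compliance, so no hyperplane between their means is needed. Second, the centre of this quadratic can be found by taking the largest element of a finite set of integers. The bound that makes this set finite is borrowed from the analysis of the perceptron. Section 5 credits the ingredients and compares the proof with the known routes.

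## 2 Preliminaries

This section fixes the notation and recalls the one notion we need from imprecise probability.

**Notation and evidence space:** The evidence space $\mathcal Z$ is an arbitrary topological space. We write $\Delta(\mathcal Z)$ for its Borel probability measures and $\mathcal C(\mathcal Z)$ for its bounded continuous real functions. The Euclidean norm is $\|\cdot\|$ and the supremum norm is $\|\cdot\|_\infty$. Expectations of vectors are taken coordinatewise.

**Topology:** The space $\Delta(\mathcal Z)$ carries the weak-\* topology induced by $\mathcal C(\mathcal Z)$. By definition, $P\mapsto\mathbb E_P[h]$ is continuous for each $h\in\mathcal C(\mathcal Z)$, and every neighbourhood of $Q$ contains a set

$$
\big\{P:\ |\mathbb E_P[h_j]-\mathbb E_Q[h_j]|<\delta\ \text{ for } j=1,\dots,n\big\},
\qquad h_1,\dots,h_n\in\mathcal C(\mathcal Z),\quad \delta>0. \tag{1}
$$

A function $r:\Delta(\mathcal Z)\to\mathbb R$ is *quasi-convex* if all its sublevel sets $\{P:r(P)\le\tau\}$ are convex. It is *lower semi-continuous* if they are all closed.

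**Definition 2.1 (Credal Set).** A subset of $\Delta(\mathcal Z)$ is *credal* if it is convex and closed (see Walley, 1991). It may be empty, and it need not be compact.

## 3 Incentive Aware Regulation

We work in the model of Singh et al. (2026). A provider's type is the distribution $P\in\Delta(\mathcal Z)$ of the evidence that its service generates.

**Definition 3.1 (Requirement).** A *requirement* is a map $\mathfrak R:\Delta(\mathcal Z)\to\{0,1\}$. The types in $\mathcal P_0:=\{P:\mathfrak R(P)=0\}$ are *non-compliant*, and the others are *compliant*.

### 3.1 Regulation Mechanisms

Fix an entry fee $C$ and a market cap $R$ with $0<C<R$. A *license* is a continuous function $\pi:\mathcal Z\to[0,R]$, and a *regulation mechanism* $\Pi$ is a set of licenses.

**Definition 3.2 (Obedience).** A license $\pi$ is *obedient* if $\mathbb E_P[\pi]\le C$ for all $P\in\mathcal P_0$. A mechanism is obedient if all its licenses are.

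**Definition 3.3 (Feasibility).** A mechanism $\Pi$ is *feasible* if each $Q\notin\mathcal P_0$ has some $\pi\in\Pi$ with $\mathbb E_Q[\pi]>C$.

A provider of type $P$ enters the market when $\sup_{\pi\in\Pi}\mathbb E_P[\pi]>C$.

**Definition 3.4 (Implementable Mechanism).** A mechanism is *implementable* for $\mathfrak R$ if the types that enter are precisely the compliant ones. Equivalently, it is both obedient and feasible.

**Theorem 3.5 (Singh et al., 2026).**

1. *A requirement $\mathfrak R$ admits an implementable mechanism if and only if $\mathcal P_0$ is a credal set.*
2. *Let $r:\Delta(\mathcal Z)\to\mathbb R$. The requirement $\mathfrak R_\tau(P)=\mathbf 1[r(P)>\tau]$ admits an implementable mechanism for every $\tau\in\mathbb R$ if and only if $r$ is quasi-convex and lower semi-continuous.*

**Interpretation of the proof of Theorem 3.5.** Fix a compliant type $Q$. Closedness supplies a vector of statistics $f$ whose mean is $0$ under $Q$ and has norm at least $1$ under every non-compliant type. Under $Q$, the expected squared norm of a sum of $k$ independent observations of $f$ grows linearly in $k$.

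Now imagine an impostor who plays non-compliant types $P_1,\dots,P_k$ and tries to match this linear growth. The impostor wants the total $s=\sum_i\mathbb E_{P_i}[f]$ to satisfy $\|s\|^2\le kB$, for a fixed $B>\mathbb E_Q\|f\|^2$. Convexity forces $\|s\|\ge k$, so there is a longest list that succeeds. After that list, one more observation from $Q$ stays within budget in expectation, while one more from any $P\in\mathcal P_0$ does not:

$$
\mathbb E_Q\|s+f\|^2\;<\;(k+1)B\;<\;\mathbb E_P\|s+f\|^2 .
$$

The license therefore rewards a small value of $\|s+f(z)\|^2$.

**The entry fee in Theorem 3.5.** The condition $C>0$ is implicit in the original statement and is used in its proof. It cannot be dropped. If $C=0$, $\mathcal Z=\{0,1\}$ and $\mathcal P_0$ consists of the fair coin alone, then the only obedient license is $\pi=0$, so no mechanism is implementable.

## 4 Examples

The proof builds the gamble $g=(k+1)B-\|s+f\|^2$ and issues the license $\pi=C+\varepsilon g$, where $\varepsilon=\min\{C,R-C\}/\|g\|_\infty$. We carry this out in two cases.

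**An accuracy requirement.** Let $z\in\{0,1\}$ record whether a prediction is correct. Let $\mathcal P_0=\{P:P(1)\le 1/2\}$ and $Q(1)=3/4$. Take $f(z)=4z-3$, so that $\mathbb E_Q[f^2]=3$, and take $B=4$. The longest list consists of four fair coins and has $s=-4$. Hence $g(0)=-29$ and $g(1)=11$. If $R\ge2C$, the license pays $40C/29$ for a correct prediction and nothing otherwise. It is worth $30C/29$ to $Q$ and at most $20C/29$ to a non-compliant provider.

**The vector $s$ need not separate the means.** Let $\mathcal Z=[-2,2]$, let $\mathcal P_0$ be the distributions with mean at least $1$, and let $Q$ be the point mass at $0$. Take $f(z)=z$ and $B=1/2$. Only the empty list succeeds, so $s=0$, which is not the normal of any hyperplane. Yet $g(z)=1/2-z^2$ has expectation $1/2$ under $Q$ and at most $-1/2$ on $\mathcal P_0$. Here the quadratic term does all the work.

## 5 Related Work

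In this section we compare the proof with three known ways of obtaining a license, and credit the ideas it borrows.

**Hahn–Banach separation and hypothesis testing.** The model and Theorem 3.5 are due to Singh et al. (2026), who build on the principal-agent testing of Bates et al. (2022). Theirs is the only earlier proof of the theorem that we know. Its sufficiency part needs separation in a locally convex space, together with the identification of the weak-\* continuous functionals (Rudin, 1991, Theorems 3.4 and 3.10). We replace this step. Our necessity and threshold arguments are condensed versions of theirs, and they too use an affine rescaling and the menu of all obedient licenses. Related criteria for the existence of measurable tests rest on Hahn–Banach or on minimax theorems (Kraft, 1955; Larsson et al., 2026).

**Nearest points.** A standard way to avoid Hahn–Banach is to pass to finitely many moments, as in our Step 1, and then separate in $\mathbb R^n$ by projection (see, e.g., Boyd and Vandenberghe, 2004, Section 2.5.1). Written out, this route takes the closure of the set of moments and checks that it is convex. It then finds a nearest point by compactness and derives the separating inequality by a first-order limit. Our proof needs none of these four steps.

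**Perceptrons and quadratic scores.** Playing quadratic growth against linear growth, as in $k^2\le\|s\|^2\le kB$, is the idea of the perceptron convergence theorem (Block, 1962; Novikoff, 1962). Ramdas and Peña (2014) discuss its primal-dual form. The work closest to ours in method is Moran et al. (2018, Section 4), who prove separation of bounded convex sets by running a perceptron. Combined with Step 1, their result also yields Theorem 3.5.

That route needs an iterative algorithm with a margin rule, an induction over its updates using a uniform bound on the vectors, and a termination argument. We keep only the counting inequality behind termination. One extremal choice replaces the algorithm and the induction. The quadratic license removes the margin and the uniform bound from the estimates, because obedience follows directly from maximality. The only constant is $B$, which can be any number above the total variance of $f$ under $Q$.

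Quadratic scores go back to Brier (1950) and underlie de Finetti's (1974) treatment of coherence. The identity $\mathbb E\|s+f\|^2=\|s\|^2+\mathbb E\|f\|^2$ for centred $f$ also drives Maurey's lemma in Hilbert space (Pisier, 1981). Our contribution is the combination of a longest list with a quadratic license, which we have not seen elsewhere.

## 6 Discussion

The construction uses each hypothesis of Theorem 3.5 once. Closedness provides the statistics $f$, convexity bounds the length of the list, and $0<C<R$ leaves room to rescale a gamble into a license. Beyond the definitions, it needs only that a variance is non-negative and that a non-empty finite set of integers has a largest element. Like the original, it is an existence proof: how hard it is to compute the license depends on how $\mathcal P_0$ is presented.

# Appendix

## A Proof of Theorem 3.5

**First Part: General requirements.**

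$(\Rightarrow)$ If $\Pi$ is implementable, then $\mathcal P_0=\bigcap_{\pi\in\Pi}\{P:\mathbb E_P[\pi]\le C\}$. This is an intersection of closed convex sets, so it is credal.

$(\Leftarrow)$ Let $\mathcal P_0$ be credal, and let $\Pi$ be the set of all obedient licenses. Given $Q\notin\mathcal P_0$, we must find $\pi\in\Pi$ with $\mathbb E_Q[\pi]>C$.

*Step 1: Statistics.* Since $\mathcal P_0$ is closed, some set of the form (1) is disjoint from it. Define $f:\mathcal Z\to\mathbb R^n$ by $f_j=(h_j-\mathbb E_Q[h_j])/\delta$. Then $f$ is bounded and continuous, and

$$
\mathbb E_Q[f]=0,\qquad \|\mathbb E_P[f]\|\ge1\quad\text{for all }P\in\mathcal P_0 .
$$

*Step 2: A longest list.* Fix $B>\mathbb E_Q\|f\|^2$. Take a longest list $P_1,\dots,P_k\in\mathcal P_0$, with repetitions allowed, such that

$$
s:=\sum_{i=1}^k\mathbb E_{P_i}[f]\qquad\text{satisfies}\qquad\|s\|^2\le kB .
$$

Such a list exists because the empty list qualifies and the lengths are bounded. Indeed, for $k\ge1$ convexity gives $\frac1k\sum_iP_i\in\mathcal P_0$, so $\|s/k\|\ge1$ and hence $k\le B$.

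*Step 3: The license.* No $P\in\mathcal P_0$ can be appended to the list, and variances are non-negative. Therefore

$$
\mathbb E_P\|s+f\|^2\;\ge\;\|s+\mathbb E_P[f]\|^2\;>\;(k+1)B\qquad\text{for all }P\in\mathcal P_0 .
$$

On the other hand, $\mathbb E_Q[f]=0$ gives

$$
\mathbb E_Q\|s+f\|^2\;=\;\|s\|^2+\mathbb E_Q\|f\|^2\;<\;(k+1)B .
$$

So the bounded continuous function $g:=(k+1)B-\|s+f\|^2$ has negative expectation under every $P\in\mathcal P_0$ and positive expectation under $Q$. In particular $g\ne0$, and

$$
\pi:=C+\min\{C,R-C\}\,\frac{g}{\|g\|_\infty}
$$

takes values in $[0,R]$. It is an obedient license with $\mathbb E_Q[\pi]>C$.

**Second Part: Threshold requirements.**

The non-compliant set of $\mathfrak R_\tau$ is the sublevel set $\{P:r(P)\le\tau\}$. By the first part, every $\mathfrak R_\tau$ admits an implementable mechanism if and only if all these sets are convex and closed. This says exactly that $r$ is quasi-convex and lower semi-continuous. $\qquad\blacksquare$
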